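\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}

\title{The Last Miss Matters: A Short Proof of Global Calibration for Weighted Adaptive Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Adaptive Conformal Inference (ACI) adjusts a prediction interval using an exponentially weighted average of its past coverage errors. Sanchela and Anand recently proved that it attains the target miscoverage rate on every data sequence. Their proof combines a time-varying filter identity, summation by parts, and an analysis of how long the adaptive level can keep moving away from $[0,1]$. We give a proof that needs none of these steps. It consists of one chain of three inequalities, read at the most recent miss, together with a symmetry. The resulting finite-sample bound implies theirs, and its upper side is sharp to within one miss for small step sizes. We also treat their one-step comparison of weighted ACI with Locally Adaptive Conformal Inference (LACI), and determine exactly when the gain in local coverage is strict.
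\end{abstract}

\section{Introduction}

A forecast interval is useful for planning only if it fails about as often as promised. For time series this is hard to ensure, because the distribution of the data may change without warning. The ACI method of \citet{gc} meets the difficulty by feedback: it widens the interval after a miss and narrows it after a success. Its long-run miss rate equals the target on every data sequence.

The same authors proposed a smoother update, driven by a recency-weighted average of all past errors, but did not prove a coverage guarantee for it. That guarantee is Proposition~3 of \citet{sa}. It is the most substantial result of their paper and the only one with a long proof, and we take it as the main theorem to be reproved. Their other propositions are a telescoping identity for standard ACI and the one-step comparison that motivates their LACI method.

The obstacle in the weighted case is memory. Standard ACI turns back as soon as its level leaves $[0,1]$, whereas old errors can push the weighted level further out. Moreover, the level records the smoothed errors, while the theorem concerns the actual ones. Sanchela and Anand resolve these two difficulties separately. We observe that the first never has to be faced: the excess number of misses grows only at a miss, and at a miss the level is nonnegative. The second then comes down to a geometric series. Our contributions are the following.

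\begin{enumerate}
\item We prove the global calibration theorem for weighted ACI in a few lines, under the original hypotheses and with the original normalised weights. The proof uses no auxiliary lemma and no cited result.
\item The proof removes two logarithmic return times from the finite-sample bound of \citet{sa}. An example shows that almost nothing is lost on the undercoverage side.
\item For completeness, we give a direct proof of the LACI comparison. We also show that the strict pathwise gain asserted at the end of its original proof can fail.
\end{enumerate}

Section~2 describes the method and the earlier arguments, and Section~3 fixes the notions of calibration. Section~4 states the main result, Section~5 turns to LACI, and Section~6 records what is left open. The proofs are in Appendix~A; the main one is Appendix~\ref{app:main}.

\section{Related Work}

We first recall the recursion under study, and then the arguments closest to ours.

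\subsection{Adaptive Conformal Inference}

Fix a target $\alpha\in(0,1)$, a step size $\gamma>0$, a decay factor $M\in[0,1)$ and an initial level $\alpha_1\in[0,1]$. Before seeing the observation $x_t$, the forecaster has a family of prediction sets $C_t(a)\subseteq\mathbb R$, indexed by a level $a\in\mathbb R$, with the usual convention
\begin{equation}\label{boundary}
C_t(a)=\mathbb R\quad\text{if }a<0,\qquad C_t(a)=\varnothing\quad\text{if }a>1.
\end{equation}
The coverage error is $e_t=\mathbb I\{x_t\notin C_t(\alpha_t)\}$, and we call step $t$ a \emph{miss} if $e_t=1$. Weighted ACI \citep[Section~2]{gc} sets
\begin{equation}\label{waci}
\alpha_{t+1}=\alpha_t+\gamma(\alpha-\widehat e_t),\qquad
\widehat e_t=\sum_{s=1}^t w_{t,s}\,e_s,\qquad
w_{t,s}=\frac{M^{t-s}}{1+M+\dots+M^{t-1}}.
\end{equation}
With $0^0=1$, the case $M=0$ is standard ACI.

\subsection{Existing Coverage Guarantees}

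For $M=0$, \citet[Lemma~4.1 and Proposition~4.1]{gc} confine $\alpha_t$ to $[-\gamma,1+\gamma]$ and deduce that
\begin{equation}\label{gcbound}
\Bigl|\sum_{s=1}^t(e_s-\alpha)\Bigr|\le\frac{\max\{\alpha_1,1-\alpha_1\}}{\gamma}+1 .
\end{equation}
For $0<M<1$, \citet[Appendix~A.4]{sa} obtain
\begin{equation}\label{sabound}
\Bigl|\sum_{s=1}^t(e_s-\alpha)\Bigr|\le\frac1\gamma+\max\{(1-\alpha)K_{\rm lo},\,\alpha K_{\rm up}\}+\frac{M}{1-M},
\end{equation}
where $K_{\rm lo}=\lceil\log\alpha/\log M\rceil$ and $K_{\rm up}=\lceil\log(1-\alpha)/\log M\rceil$. After summing the recursion, their proof has three stages.
\begin{enumerate}
\item[(a)] Recursions for the numerator and denominator of $\widehat e_t$ give an identity $e_t-\widehat e_t=\kappa_t(\widehat e_t-\widehat e_{t-1})$ with a time-dependent coefficient $\kappa_t$.
\item[(b)] Summation by parts and the monotonicity of $\kappa_t$ control $\sum_s(e_s-\widehat e_s)$.
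\item[(c)] An adaptation of the Gibbs--Cand\`es lemma shows that a level outside $[0,1]$ turns back within $K_{\rm lo}$ or $K_{\rm up}$ steps, which bounds $\alpha_t$.
\end{enumerate}

\subsection{Error Integration, Delay and Momentum}

Both ideas in our proof have precedents. \citet[Proposition~2]{pid} bound the cumulative coverage error directly, by noting that a large value forces the next observation to be covered. Our reduction to misses is that argument in contrapositive form. Their controller acts on the actual cumulative error, so it leaves the effect of smoothing to be dealt with.

Keeping account of errors that have occurred but have not yet moved the level is familiar from delayed feedback; see \citet[Appendix~B.2]{ob} and \citet[Appendix~B.2.6]{tg}. A similar device is the auxiliary sequence used for the heavy-ball method \citep{gfj}.

More recently, \citet{rzt} have studied momentum methods for gradient equilibrium, a criterion that includes long-run coverage as a special case \citep{ajt}. We have seen only part of their introduction, so we do not compare with their proofs, and we claim no priority for coverage under momentum. What we offer is the short argument, in which a one-sided estimate of the weights replaces stages (a) and (b) and the choice of time removes stage (c).

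\section{Calibration Levels: Global and Local}

We use the following empirical forms of the notions in \citet{sa}.
\begin{enumerate}
\item[(a)] \textbf{Global calibration.} A method meets the Global Calibration Requirement (GCR) if $t^{-1}\sum_{s=1}^t e_s\to\alpha$.
\item[(b)] \textbf{Local calibration.} For a window length $W\ge1$, the local coverage and the local error at step $t$ are
\[
\mathrm{LPICP}_t=1-\frac1W\sum_{s=t-W+1}^{t}e_s,\qquad
L_t=\max\{1-\alpha-\mathrm{LPICP}_t,\,0\}.
\]
Errors with index $s\le0$ are fixed warm-up values in $\{0,1\}$.
\end{enumerate}
Only (a) is needed for the main result.

\section{Weighted ACI: An Analysis at the Last Miss}

This section states the main result and then examines how much its proof gives away.

\subsection{Weighted ACI meets the GCR}

\begin{proposition}[Main result]\label{main}
Under \eqref{boundary} and \eqref{waci}, for every sequence of observations and every $t\ge1$,
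\begin{equation}\label{ours}
-\Bigl(\frac{1-\alpha_1}{\gamma}+\alpha+\frac{M}{1-M}\Bigr)
\;\le\;\sum_{s=1}^t(e_s-\alpha)\;\le\;
\frac{\alpha_1}{\gamma}+(1-\alpha)+\frac{M}{1-M}.
\end{equation}
In particular, $t^{-1}\sum_{s=1}^t e_s\to\alpha$.
\end{proposition}

Appendix~\ref{app:main} contains the proof.

\medskip\noindent\textbf{Interpretation of Proposition~\ref{main}.}
Standard ACI charges the level $\gamma$ for a miss at once. Weighted ACI collects the charge in instalments, and after $k$ updates at most a fraction $M^k$ is outstanding. The total outstanding is therefore at most $\gamma/(1-M)$, whatever the history. Since a new miss requires a nonnegative level, the misses can never run far ahead of their budget $\alpha t$.

\medskip\noindent\textbf{Comparison with the earlier bounds.}
Since $\alpha_1\in[0,1]$ and $K_{\rm lo},K_{\rm up}\ge1$, inequality \eqref{ours} implies \eqref{sabound}. At $M=0$ it also implies \eqref{gcbound}. For $\alpha=\alpha_1=0.1$, $\gamma=0.001$ and $M=0.95$, the bound \eqref{sabound} allows a deviation of $1059.5$ misses in either direction, while \eqref{ours} allows an excess of $119.9$ and a deficit of $919.1$. Much of this numerical difference comes simply from keeping track of $\alpha_1$. The structural difference is that the return times are gone.

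\subsection{The upper bound is nearly attained}

For examples we use the sets
\begin{equation}\label{sets}
C_t(a)=[a-1,\,1-a]\qquad(0\le a\le1),
\end{equation}
extended by \eqref{boundary}. At every level in $[0,1]$, the observation $0$ is covered and the observation $2$ is missed.

\begin{proposition}\label{sharp}
Fix $\alpha,M\in(0,1)$ and $\alpha_1\in[0,1)$, and use the sets \eqref{sets}. For each $\gamma>0$ there are a sequence of observations and a time $T$ such that, as $\gamma\to0$,
\[
\sum_{s=1}^T(e_s-\alpha)\ge\frac{\alpha_1}{\gamma}+\frac{M}{1-M}-o(1).
\]
\end{proposition}

The gap to the upper bound in \eqref{ours} is thus at most $1-\alpha+o(1)$. The construction is in Appendix~\ref{app:sharp}.

\section{Locally Adaptive Conformal Inference: The One-Step Comparison}

LACI multiplies each weight in \eqref{waci} by the local error and renormalises. That is, it replaces $\widehat e_t$ by
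\[
\widetilde e_t=\frac{1}{\overline L_t}\sum_{s=1}^t w_{t,s}L_s e_s,
\qquad\text{where}\quad \overline L_t=\sum_{s=1}^t w_{t,s}L_s .
\]
This requires $\overline L_t>0$. Let $F$ be the set of misses in $\{1,\dots,t\}$, and assume that it is nonempty, since otherwise the two updates coincide. Proposition~2 of \citet{sa} compares one update of each method from a common state, under the condition
\begin{equation}\label{severity}
\#\{s\in F: L_s>\overline L_t\}\ge |F|/p
\end{equation}
in the limit $p\to1$. We make the limit explicit by requiring $|F|/p>|F|-1$, which holds for all $p$ close enough to $1$.

\begin{proposition}\label{laci}
Suppose that $F\ne\varnothing$, that $\overline L_t>0$, and that \eqref{severity} holds with $|F|/p>|F|-1$. Suppose also that $C_{t+1}(b)\supseteq C_{t+1}(b')$ whenever $b\le b'$. Let $a$ and $\widetilde a$ be the next levels of weighted ACI and LACI, computed from the same errors and the same $\alpha_t$. Then $\widetilde a<a$, and
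\begin{equation}\label{gain}
\mathrm{LPICP}^{\rm LACI}_{t+1}-\mathrm{LPICP}^{\rm ACI}_{t+1}
=\frac1W\,\mathbb I\{x_{t+1}\in C_{t+1}(\widetilde a)\setminus C_{t+1}(a)\}\ge0 .
\end{equation}
Consequently $L^{\rm LACI}_{t+1}\le L^{\rm ACI}_{t+1}$.
\end{proposition}

The proof, in Appendix~\ref{app:laci}, condenses the weight comparison of Sanchela and Anand and corrects its last step.

\medskip\noindent\textbf{When the gain is strict.}
By \eqref{gain}, the expected gain given the past is positive exactly when the added region $C_{t+1}(\widetilde a)\setminus C_{t+1}(a)$ has positive conditional probability. The original proof asserts a strict gain on every path, and this is false. Take $\alpha=\alpha_1=0.1$, $\gamma=0.001$, $M=0.95$, $W=2$, $e_0=0$, the sets \eqref{sets}, and observations $0,2,0$. Then $(e_1,e_2)=(0,1)$ and $(L_1,L_2)=(0,0.4)$, so \eqref{severity} holds at $t=2$ with $p=1$. Both next levels lie in $(0,1)$. Hence both methods cover $x_3=0$, and both have local coverage $1/2$ and local error $0.4$.

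\section{Limitations and Future Work}

Like the earlier guarantees, Proposition~\ref{main} relies on the convention \eqref{boundary} and says nothing about interval width. It does not extend to LACI by the same proof: a miss with $L_s=0$ receives weight zero forever, so the lower bound on the weights is lost.

Proposition~\ref{laci} concerns a single update, and the hypothesis it inherits is restrictive. If $\alpha W\ge1$ and the warm-up contains no miss, then the first miss has $L_s=0$, so \eqref{severity} fails for $p$ close to $1$. A comparison of complete trajectories would need a different hypothesis.

\appendix
\section{Proofs of the Propositions}

The first subsection is the entire proof of the main result. The other two are not needed for it.

\subsection{Proof of Proposition~\ref{main}}\label{app:main}

\begin{proof}
The sum $\sum_{s\le t}(e_s-\alpha)$ starts at $0$ and increases only at misses, so it suffices to prove the upper bound when $e_t=1$. In that case $\alpha_t\ge0$ by \eqref{boundary}. Summing \eqref{waci} over the steps $i<t$, and using $w_{i,s}\ge(1-M)M^{i-s}$, we get
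\[
\frac{\alpha_1}{\gamma}+(t-1)\alpha
\;\ge\;\sum_{s=1}^{t}e_s\sum_{i=s}^{t-1}w_{i,s}
\;\ge\;\sum_{s=1}^{t}e_s\bigl(1-M^{t-s}\bigr)
\;\ge\;\sum_{s=1}^{t}e_s-\frac1{1-M}.
\]
As $\frac1{1-M}=1+\frac M{1-M}$, this is the upper bound in \eqref{ours}.

Now replace $(e_t,\alpha_t,\alpha)$ by $(1-e_t,1-\alpha_t,1-\alpha)$. The recursion \eqref{waci} is preserved because its weights sum to one. The implication $e_t=1\Rightarrow\alpha_t\ge0$ becomes $e_t=0\Rightarrow\alpha_t\le1$, which also holds by \eqref{boundary}. The same argument therefore gives the lower bound. Dividing \eqref{ours} by $t$ gives the limit.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}\label{app:sharp}

\begin{proof}
Put $n=\lfloor(1-\alpha_1)/(\gamma\alpha)\rfloor$, and take $x_s=0$ for $s\le n$ and $x_s=2$ for $s>n$. The first $n$ steps are covered, with $\alpha_s=\alpha_1+(s-1)\gamma\alpha\in[0,1]$ for $s\le n+1$. The following steps are misses until the level becomes negative, which must happen by Proposition~\ref{main}. Let $T>n$ be the first index with $\alpha_{T+1}<0$.

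For $n<i\le T$ we have $(1-M^i)\widehat e_i=1-M^{i-n}$. Since $\widehat e_i\le1$, it follows that $\widehat e_i\le1-(1-M^n)M^{i-n}$. Hence
\[
\frac{\alpha_1}{\gamma}+T\alpha<\sum_{i=1}^T\widehat e_i
\le(T-n)-(1-M^n)(1-M^{T-n})\frac{M}{1-M}.
\]
In particular $T-n>T\alpha\ge n\alpha$, so both $n$ and $T-n$ tend to infinity as $\gamma\to0$. The claim follows because $\sum_{s=1}^T(e_s-\alpha)=(T-n)-T\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{laci}}\label{app:laci}

\begin{proof}
The count in \eqref{severity} is an integer greater than $|F|-1$, so $L_s>\overline L_t$ for every $s\in F$. Therefore
\[
a-\widetilde a=\gamma(\widetilde e_t-\widehat e_t)=\gamma\sum_{s\in F}w_{t,s}\Bigl(\frac{L_s}{\overline L_t}-1\Bigr)>0,
\]
and so $C_{t+1}(a)\subseteq C_{t+1}(\widetilde a)$. The two windows ending at $t+1$ agree except possibly in their last entry, which gives \eqref{gain}. The final claim holds because the local error is a nonincreasing function of the local coverage.
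\end{proof}

\end{document}
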